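\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\custompar}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\X}{\nm{X}}
\newcommand{\U}{\mathbin{\nm{U}}}
\newcommand{\Sol}{\nm{Sol}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{LTL and Entailment in Parametric Interval Markov Chains under Two Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Parametric Interval Markov Chain (pIMC) describes a family of Markov chains by bounding each transition probability between two expressions over shared parameters. Its two usual semantics, once-and-for-all and at-every-step, are known to agree on reachability. We determine what happens for temporal logic and for the comparison of specifications. Under the once-and-for-all semantics, deciding whether some implementation meets a probability bound on an LTL formula, or satisfies a PCTL$^*$ formula, is PSPACE-complete. For LTL the previous upper bound was EXPSPACE, even without parameters. Under the at-every-step semantics, the LTL problem is 2NEXPTIME-complete, already for a fixed pIMC with one parameter. The set of all suitable parameter values is computable in polynomial space under the first semantics, and can have triply exponentially many components under the second. Finally, entailment between pIMCs is in PSPACE under the first semantics. Under the second, it is undecidable whether a pIMC with one parameter and affine endpoints is equivalent to a fixed five-state Interval Markov Chain.
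\end{abstract}

\section{Introduction}

Verifying a Markov chain (MC for short) requires numerical transition probabilities, which a designer often cannot supply. Interval Markov Chains~\cite{JL91} (IMCs) replace each probability by an interval. Parametric Markov Chains (pMCs) replace it by an expression over parameters. Parametric Interval Markov Chains~\cite{DLP16} (pIMCs) combine the two ideas by using such expressions as interval endpoints. A pIMC is a specification, and it can be read in two ways. In the {\em once-and-for-all} semantics, an implementation has the states of the specification and fixes one distribution in each. In the {\em at-every-step} semantics, it may be any finite MC that the specification simulates. Bart, Delahaye, Lime, Monfroy and Truchet~\cite{Bart17} proved that the two readings give the same answers to quantitative reachability questions. They also introduced an entailment relation in order to compare specifications. They left two directions for future work: LTL properties, and the representation of all solutions of a synthesis problem.

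Much is known about reachability and PCTL for these models~\cite{SVA06,CSH08,HBK17,JKPW21}, and less about LTL. For IMCs with the once-and-for-all semantics, Benedikt, Lenhardt and Worrell~\cite{BLW13} showed in 2013 that LTL model checking is PSPACE-hard and in EXPSPACE. These are still the bounds quoted in 2026~\cite{BKMM26}. Li et al.~\cite{Li16} reduce the problem for pMCs and IMCs to a nonlinear system with exponentially many unknowns. With the at-every-step semantics and no parameters, an IMC behaves as a Markov decision process (MDP), so that LTL can be handled in 2EXPTIME~\cite{CY95,CSH08}; see~\cite{BPSST26} for recent work on interval MDPs. Entailment between IMCs under this semantics is called thorough refinement and is decidable in exponential time~\cite{JL91,DLLPW12}. We know of no earlier determination of the complexity of either problem in the presence of parameters.

This paper makes three contributions.

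First, we prove that under the once-and-for-all semantics LTL synthesis for pIMCs is {\em PSPACE-complete} (Theorem~\ref{thm:once}). This closes the gap of~\cite{BLW13}. The bound allows any number of parameters, rational functions as endpoints, transitions that vanish for some valuations, and all of PCTL$^*$. A quantifier-free description of all solutions can be computed within the same space.

Second, we prove that under the at-every-step semantics LTL synthesis is {\em 2NEXPTIME-complete} (Theorem~\ref{thm:every}). Hardness holds for a fixed pIMC with one parameter and the threshold $1/2$. The solution set has at most triply exponentially many connected components, and one parameter suffices to produce triply exponentially many (Proposition~\ref{prop:components}).

Third, we prove that under the at-every-step semantics entailment and equivalence of pIMCs are {\em undecidable} (Theorem~\ref{thm:entail}). This holds when one specification is a fixed IMC and the other has one parameter and affine endpoints. Under the once-and-for-all semantics both problems are in PSPACE.

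The main text gives the constructions and the origin of the techniques they use. The proofs are in the Appendix.

\section{Background}\label{sec:background}

This section fixes notation and states the published results on which the proofs rely. We write $\nm{Dist}(S)$ for the set of probability distributions on a finite set $S$. Polynomials are written as sums of monomials, with coefficients in binary and exponents in unary. Space bounds count the work tape only, so a polynomial-space algorithm may have an output of exponential length. Applying a polylogarithmic-space algorithm to such an output again takes polynomial space.

\custompar{Markov Chains and Temporal Logics.}
An MC is a tuple $\cM=(T,t_0,p,V)$ with a finite set of states $T$, an initial state $t_0$, a transition function $p:T\to\nm{Dist}(T)$, and a function $V$ labelling states with sets of atomic propositions. Probabilities are arbitrary real numbers. LTL formulas are built from atomic propositions with $\neg$, $\wedge$, $\X$ and $\U$, and $\Diamond$, $\Box$ are the usual abbreviations. We write $\Proba^{\cM}_t(\varphi)$ for the probability that a path from $t$ satisfies $\varphi$, and omit $t$ when $t=t_0$. A PCTL$^*$ formula is a Boolean combination of atomic propositions and formulas $\Proba_{\sim\lambda}(\psi)$. Here ${\sim}\in\{<,\le,\ge,>\}$, $\lambda\in[0,1]$ is rational, and $\psi$ is an LTL formula whose atoms may be PCTL$^*$ formulas~\cite{BK08}.

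\begin{fact}[\cite{CY95}]\label{fact:cy}
For an LTL formula $\varphi$, whether $\Proba^{\cM}_t(\varphi)>0$ depends only on the labelled graph of $\cM$. Deciding it is PSPACE-complete.
\end{fact}

\begin{fact}[\cite{VW94,Pit07,CJH04}]\label{fact:parity}
An LTL formula can be translated in doubly exponential time into a deterministic parity automaton. In a finite MDP, the maximal probability of a parity objective over all history-dependent randomised strategies is attained by a pure memoryless strategy.
\end{fact}

\custompar{Real Arithmetic.}
The cost of solving real constraints depends much more on the number of variables than on the length of the constraints.

\begin{fact}[{\cite[Theorems 1.1 and 1.2]{Ren92}}]\label{fact:renegar}
Let $\Psi$ be a prenex formula over the reals of length $L$, with a bounded number of quantifier blocks and $k$ variables in total. An equivalent quantifier-free formula, or the truth value if $\Psi$ is a sentence, can be computed in time $L^{k^{O(1)}}$. It can also be computed in space $(k\log L)^{O(1)}$.
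\end{fact}

Renegar states the second bound as parallel time. It gives a space bound by the usual simulation~\cite{Bor77}; see also~\cite{KP09}. We also use that an existential formula of length $L$ with $k$ variables defines a set with at most $L^{O(k)}$ connected components~\cite{BPR06}.

\begin{fact}[\cite{Ber84,BCP83}]\label{fact:det}
The determinant of an integer matrix can be computed in polynomial time, and also in polylogarithmic space.
\end{fact}

\section{Parametric Interval Markov Chains}\label{sec:pimc}

\subsection{The Two Semantics}

We use the model of~\cite{Bart17}.

\begin{definition}[pIMC]
A pIMC is a tuple $\cP=(S,s_0,P,V,Y)$, where $S$, $s_0$ and $V$ are as in an MC, $Y$ is a finite set of parameters, and each $P(s,s')$ is an interval $[f,g]$ whose endpoints are rational functions over $Y$ with rational coefficients. An IMC is a pIMC without parameters.
\end{definition}

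Transitions that are not mentioned carry $[0,0]$. A valuation $v\in[0,1]^Y$ turns $[f,g]$ into $[v(f),v(g)]$ if both values are defined and $0\le v(f)\le v(g)\le1$, and into the empty set otherwise. The distributions allowed at $s$ form the polytope
\[
\Delta_v(s)=\{\mu\in\nm{Dist}(S)\mid \mu(s')\in v(P(s,s'))\text{ for all }s'\in S\}.
\]

In the {\em once-and-for-all} semantics, $\cM\models^o v(\cP)$ means that $\cM$ has the form $(S,s_0,p,V)$ and that $p(s)\in\Delta_v(s)$ for every state $s$ reachable in $\cM$.

For the {\em at-every-step} semantics, let $\cM$ have any finite state set $T$. A relation $\mathcal{R}\subseteq T\times S$ is a {\em satisfaction relation} if, for each $(t,s)\in\mathcal{R}$, the labels of $t$ and $s$ are equal and there is a distribution $w_{t,s}$ on $\mathcal{R}$ whose first marginal is $p(t)$ and whose second marginal lies in $\Delta_v(s)$. (In the notation of~\cite{Bart17}, $w_{t,s}(t',s')=p(t)(t')\,\delta(t')(s')$.) We write $t\models_v s$ for the largest satisfaction relation, and $\cM\models^a v(\cP)$ if $t_0\models_v s_0$. Thus $t\models_v s$ holds iff the labels agree and the mass of each successor of $t$ can be {\em sent}, possibly in fractions, to states that this successor satisfies, so that each $s'$ receives an amount in $v(P(s,s'))$.

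In either semantics, $\cM$ {\em implements} $\cP$ if it satisfies $v(\cP)$ for some $v$.

\begin{example}
The two semantics are known to differ on $\omega$-regular properties~\cite{KMW19}. Let $s_0$ have transitions $[0,1]$ to two states labelled $a$ and $b$, both of which return to $s_0$. The maximal probability of $\X a\wedge\X^3b$ is $1/4$ in the once-and-for-all semantics. It is $1$ in the at-every-step semantics, where two copies of $s_0$ may be used.
\end{example}

\subsection{Decision Problems}

For $*\in\{o,a\}$ and a PCTL$^*$ formula $\Phi$, the {\em solution set} is
\[
\Sol^*(\cP,\Phi)=\{v\in[0,1]^Y\mid \text{some }\cM\models^* v(\cP)\text{ satisfies }\Phi\}.
\]
{\em PCTL$^*$ synthesis} asks whether this set is nonempty. {\em LTL synthesis} is the case $\Phi=\Proba_{\sim\lambda}(\varphi)$ with $\varphi$ in LTL. Whether all implementations satisfy a property is the complement of a synthesis problem.

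Following~\cite{Bart17}, for a chosen semantics we write $\cP_1\sqsubseteq\cP_2$ ({\em entailment}) if every implementation of $\cP_1$ is bisimilar to an implementation of $\cP_2$. We write $\cP_1\equiv\cP_2$ ({\em equivalence}) if entailment holds in both directions.

\section{Temporal Properties: Once-and-for-all Semantics}\label{sec:once}

The encodings of~\cite{BLW13,Li16} have one unknown for each state of a product with an exponential automaton. We keep only the parameters and the $|S|^2$ transition probabilities as variables, and eliminate the other unknowns by linear algebra. The resulting polynomials have exponential degree, which Fact~\ref{fact:renegar} tolerates. Parallel linear algebra gives the PSPACE bound for ordinary MCs~\cite{CY95,BKKMW23}, and polynomials of this size are handled in PSPACE in~\cite{KP09}. The argument below combines these two techniques.

\subsection{Probabilities as Rational Functions}

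Fix a labelled state set $S$, an LTL formula $\varphi$, and a graph $G\subseteq S\times S$ in which every state has a successor. Let $\Theta_G$ be the set of stochastic matrices $\theta$ whose support is exactly $G$.

The {\em type} of an infinite path is the set of subformulas of $\varphi$ that it satisfies. By the expansion law of $\U$, the type of $s\,s_1s_2\ldots$ is a polynomial-time function $\nm{back}(s,\tau')$ of $s$ and of the type $\tau'$ of $s_1s_2\ldots$ For $\theta\in\Theta_G$, let $\xi_{s,\tau}$ be the probability that a path from $s$ has type $\tau$. By Fact~\ref{fact:cy}, the set $Z=\{(s,\tau)\mid\xi_{s,\tau}>0\}$ is the same for all $\theta\in\Theta_G$, and it can be listed in polynomial space. We take one unknown $\pi_{s,\tau}$ for each element of $Z$, with the constraints
\begin{align}
\pi_{s,\tau}&=\sum_{(s',\tau')\in Z\,:\,\nm{back}(s,\tau')=\tau}\theta(s,s')\,\pi_{s',\tau'}
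 &&\text{for }(s,\tau)\in Z,\label{eq:step}\\
1&=\sum_{\tau\,:\,(s,\tau)\in Z}\pi_{s,\tau}&&\text{for }s\in S.\label{eq:norm}
\end{align}
This is a variant of the systems for separated automata in~\cite{CSS03,Li16}. The Appendix gives a direct proof that it determines the probabilities.

\begin{lemma}\label{lem:unique}
For every $\theta\in\Theta_G$, the only real solution of (\ref{eq:step}) and (\ref{eq:norm}) is $\xi$.
\end{lemma}

\begin{example}
Let $s$ be an absorbing state not labelled $a$, and let $\varphi=\Diamond a$. The map $\nm{back}(s,\cdot)$ has two fixed points, one containing $\Diamond a$ and one not. If both had an unknown, the constraints would allow any division of the mass between them. Only the second belongs to $Z$.
\end{example}

\begin{proposition}\label{prop:rational}
From $G$, its labelling and $\varphi$, one can compute in polynomial space integer polynomials $D$ and $N_s$, for $s\in S$, such that every $\theta\in\Theta_G$ satisfies $D(\theta)>0$ and $\Proba^\theta_s(\varphi)=N_s(\theta)/D(\theta)$.
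\end{proposition}

\subsection{Constraint Encoding}

Let $\cP$ be a pIMC, and let $\Phi$ be a PCTL$^*$ formula with probabilistic subformulas $\Phi_i=\Proba_{\sim_i\lambda_i}(\psi_i)$ for $1\le i\le r$. A {\em marking} $\kappa$ assigns to each $i$ a set $\kappa(i)\subseteq S$ of states where $\Phi_i$ is claimed to hold. Given $\kappa$, we read each $\Phi_i$ as an atomic proposition. Then every $\psi_i$ is an LTL formula, and Proposition~\ref{prop:rational} gives polynomials $D_i$ and $N_{i,s}$ for each graph $G$. Let $\mathbf{C}_{G,\kappa}(v,\theta)$ be the conjunction of
\begin{align}
&v\in[0,1]^Y\text{ and }\theta\in\Theta_G,\label{eq:graph}\\
&\theta(s,\cdot)\in\Delta_v(s)&&\text{for $s$ reachable from $s_0$ in $G$},\label{eq:box}\\
&s\in\kappa(i)\Leftrightarrow N_{i,s}(\theta)\sim_i\lambda_iD_i(\theta)&&\text{for all $i$ and all $s\in S$}.\label{eq:mark}
\end{align}
The encoding $\mathbf{C}(v,\theta)$ is the disjunction of the $\mathbf{C}_{G,\kappa}$ over all graphs $G$ and all markings $\kappa$ that make $\Phi$ true at $s_0$. It has exponential length and $|Y|+|S|^2$ variables.

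\begin{theorem}\label{thm:once}
Under the once-and-for-all semantics, LTL synthesis and PCTL$^*$ synthesis are PSPACE-complete, both for pIMCs and for IMCs. A quantifier-free formula defining $\Sol^o(\cP,\Phi)$, of at most exponential length, can be computed in polynomial space.
\end{theorem}

The same proof applies to pMCs: use point intervals and impose Constraint~(\ref{eq:box}) at every state.

\section{Temporal Properties: At-every-step Semantics}\label{sec:every}

We now turn to the at-every-step semantics. We consider only LTL, since PCTL synthesis for IMCs whose intervals are all $[0,1]$ already captures finite satisfiability of PCTL, which is undecidable~\cite{CK24}.

For the upper bound we guess a strategy and then solve for the parameters, as Junges et al.~\cite{JKPW21} do for reachability with a fixed number of parameters. The lower bound has two steps. The binary digits of one parameter first serve as a witness of doubly exponential length for a game played in exponential space. An LTL formula then reproduces the value of this game exactly.

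\subsection{Reading the Digits of a Parameter}

\begin{definition}[Coin machine]
A coin machine is a one-tape Turing machine with two instructions, numbered $0$ and $1$, for each non-halting control state and scanned symbol. Each non-halting state has one of three kinds. In a $\nm{choice}$ state a player selects the instruction. In a $\nm{fair}$ state it is uniformly random. In a $\nm{biased}$ state it is $1$ with probability $x$. We require a polynomial $n=n(|u|)$ such that, on input $u$, every sequence of instructions halts and keeps the head within cells $1,\ldots,2^n-2$, which also contain the input. The payoff is $1$ on acceptance and $-1$ on rejection, and $\val_x(u)$ is the maximal expected payoff.
\end{definition}

To {\em pay $0$} is to accept or reject according to a fair coin. To {\em pay $2^{-j}$} is to toss $j$ fair coins, accept if they all show $1$, and pay $0$ otherwise. For $k\ge0$ and $b\in\{0,1\}$, let
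\[
c_k^b(x)=\dist(2^kx,\;b+2\Zset)^2.
\]
This is small when $2^kx$ is close to an integer of parity $b$. The following procedure $\nm{Test}(k,b)$ stores only $b$, $k$ and a counter of $O(\log(k+2))$ bits.
\begin{itemize}
\item $\nm{Test}(0,b)$: toss the biased coin twice. Reject if it shows $1-b$ both times, and pay $0$ otherwise.
\item $\nm{Test}(k+1,0)$: with probability $1/2$, pay $0$. Otherwise let the player choose $b$, and run $\nm{Test}(k,b)$.
\item $\nm{Test}(k+1,1)$: with probability $1/2$, pay $2^{-3k-2}$. Otherwise draw $b$ with a fair coin, and run $\nm{Test}(k,b)$.
\end{itemize}

\begin{lemma}\label{lem:test}
For all $x\in[0,1]$, the value of $\nm{Test}(k,b)$ is $-8^{-k}c_k^b(x)$.
\end{lemma}

The underlying identity is a form of the sawtooth expansion of the parabola, used for neural networks by Yarotsky~\cite{Yar17}. Small monotone circuits with exponentially many breakpoints appear in~\cite{HY21}, and one-parameter hardness for nested PCTL formulas appears in~\cite{HBK17}. We apply $\nm{Test}$ to a literal that the player selects in a random clause of a doubly exponential propositional formula.

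\begin{proposition}\label{prop:coin}
For every language $L$ in 2NEXPTIME there is a coin machine with the following property. If $u\in L$, then $\val_x(u)>0$ for some $x\in[0,1]$. If $u\notin L$, then $\val_x(u)<0$ for all $x\in[0,1]$.
\end{proposition}

\subsection{LTL Encoding of Coin Machines}

Fix a coin machine. Let $\Gamma$ be its set of cell contents, that is, tape symbols and pairs of a control state and a tape symbol. Let $f_b:\Gamma^3\to\Gamma$ give the next content of a cell under instruction $b$ from the current contents of that cell and its two neighbours.

The pIMC $\cU$ has one parameter $x$. Each state is labelled by its own name, and the initial state is the blank symbol of $\Gamma$. With $W=\Gamma\cup\{\nm{bit}_0,\nm{bit}_1\}$, the transitions are as follows.
\begin{itemize}
\item Each state of $W\cup\{\nm{mv}_0,\nm{mv}_1\}$ has $[0,1]$ to each state of $W\cup\{\nm{choice},\nm{fair},\nm{biased},\nm{stop}\}$.
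\item The intervals to $\nm{mv}_0$ and $\nm{mv}_1$ are both $[0,1]$ from $\nm{choice}$, and both $[\frac12,\frac12]$ from $\nm{fair}$. From $\nm{biased}$ they are $[0,1]$ and $[x,x]$ respectively.
\item Each of $\nm{stop},\nm{rnd}_0,\nm{rnd}_1$ has $[\frac12,\frac12]$ to $\nm{rnd}_0$ and to $\nm{rnd}_1$.
\end{itemize}

Given an input $u$, a {\em transcript} is a finite word
\[
C_0\,\rho_0\,\nm{mv}_{b_0}\,C_1\,\rho_1\,\nm{mv}_{b_1}\cdots C_J\,\nm{stop}
\]
with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each $C_j$ consists of $2^n$ blocks, numbered from $0$. Block $a$ is a letter of $\Gamma$ followed by the $n$ bits of $a$, written with $\nm{bit}_0$ and $\nm{bit}_1$.
\item In each $C_j$, the first and last cells are blank and exactly one cell carries a control state. $C_0$ is the initial configuration on $u$.
\item The control state of $C_J$ is halting. For $j<J$, that of $C_j$ is non-halting and has kind $\rho_j$.
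\end{enumerate}
A transcript is {\em faithful} if every $C_{j+1}$ is the successor of $C_j$ under instruction $b_j$.

An LTL formula $\nm{wf}$ of polynomial size states that a word starts with a transcript. The $n$ random letters after $\nm{stop}$ spell an address, called the {\em challenge}. We define
\begin{align*}
R_i&=\Diamond(\nm{stop}\wedge\X^i\nm{rnd}_1),\qquad
\nm{zero}=\textstyle\bigwedge_{i=1}^n\neg R_i,\\
\nm{hit}&=\textstyle\big(\bigvee_{\gamma\in\Gamma}\gamma\big)\wedge\bigwedge_{i=1}^n(\X^i\nm{bit}_1\leftrightarrow R_i),\\
\nm{step}&=\textstyle\bigwedge_{\gamma_1,\gamma_2,\gamma_3,b}\Box\Big(\nm{hit}\wedge\gamma_1\wedge\X^{n+1}\gamma_2\wedge\X^{2n+2}\gamma_3\wedge(\neg\nm{mv}_{1-b}\U\nm{mv}_b)\\
&\hspace{3.3cm}\to\X\big(\neg\nm{hit}\U(\nm{hit}\wedge\X^{n+1}f_b(\gamma_1,\gamma_2,\gamma_3))\big)\Big).
\end{align*}
Let $\nm{acc}$ state that an accepting control state occurs, and put
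\[
\varphi_u=\nm{wf}\wedge\Big(\big(\neg R_{n+1}\wedge\nm{step}\wedge(\nm{zero}\to\nm{acc})\big)\vee\big(R_{n+1}\wedge R_{n+2}\wedge\nm{zero}\big)\Big).
\]

Checking a computation at a random address goes back to Courcoubetis and Yannakakis~\cite{CY95}. Here the exact value matters, so an implementation must gain nothing by forging an accepting run. For this reason acceptance is required for one challenge only. A faithful rejection then loses one challenge, and a forgery loses at least one. The second disjunct moves the threshold to $1/2$.

\begin{proposition}\label{prop:simulation}
For every input $u$ and every $x\in[0,1]$, the maximum of $\Proba^{\cM}(\varphi_u)$ over all $\cM\models^a x(\cU)$ exists and equals $\frac12+2^{-n-2}\,\val_x(u)$.
\end{proposition}

Together with the upper bound, this gives the following results.

\begin{theorem}\label{thm:every}
Under the at-every-step semantics, LTL synthesis for pIMCs is 2NEXPTIME-complete. For each comparison operator, hardness holds with $\lambda=1/2$ and a fixed pIMC with one parameter $x$ and endpoints in $\{0,\frac12,1,x\}$.
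\end{theorem}

\begin{proposition}\label{prop:components}
For $\varphi$ in LTL, the number of connected components of $\Sol^a(\cP,\Proba_{\sim\lambda}(\varphi))$ is at most triply exponential in a polynomial of the input size. Conversely, there are a fixed one-parameter pIMC $\cP$ and LTL formulas $\varphi_\ell$ of size polynomial in $\ell$ such that $\Sol^a(\cP,\Proba_{\ge1/2}(\varphi_\ell))$ consists of $2^{k-1}+1$ disjoint closed intervals, where $k=2^{2^\ell}$.
\end{proposition}

\section{Specification Comparisons}\label{sec:entail}

We reduce Post's Correspondence Problem (PCP)~\cite{Post46} to non-entailment under the at-every-step semantics. A solution is written as a word whose positions carry numbers, and the specification guesses a number at which the word is wrong. This scheme comes from the undecidability of universality for register and variable automata~\cite{NSV04,GKS10}. Two difficulties are specific to pIMCs. Intervals are closed, so they can neither test that two numbers differ nor require that a probability be positive. Moreover, an implementation may branch into many unlikely words, each of them wrong at a different parameter value.

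\subsection{Data Words}

Fix a PCP instance $(\alpha_i,\beta_i)_i$ of nonempty words over a two-letter alphabet $\Sigma$. Let $\Lambda=(\Sigma\times\{1,2\})\cup\{\$\}$, and call the second component of a letter its {\em side}. Let $E$ be the regular language of nonempty concatenations of the blocks ``$\alpha_i$ on side $1$, followed by $\beta_i$ on side $2$''. The instance has a solution iff some word of $E$ spells the same word of $\Sigma^*$ on both sides.

A {\em data word} is an infinite sequence of pairs $(a_i,d_i)\in\Lambda\times[0,32]$. Its {\em body} is the part before the first $\$$, or the whole word if there is no $\$$. In the following conditions, positions range over the body. For $x\in[0,1]$, the word has an {\em $x$-error} if one of them holds.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item Some position has $d_i\ge1$.
\item Two positions $i<j$ on the same side have $d_i\ge x$ and $d_j\le32x$.
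\item The body is finite, some position $i$ has $2x\le d_i\le4x$, and every position $j$ on the other side with the same letter of $\Sigma$ has $d_j\le x$ or $d_j\ge8x$.
\item The body is finite and its sequence of letters is not in $E$.
\end{enumerate}
The word is {\em $x$-low} if some position of the body has $d_i\le2x$. For $z\in(0,1]$, let $X_z=\{z,2z,4z,\ldots\}\cap(0,1]$. The elements of $X_z$ sum to less than $2$.

\begin{lemma}\label{lem:words}
The following statements are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The PCP instance has a solution.
\item For some $z\in(0,1]$, some data word with a finite body is not $z$-low and has no $x$-error for any $x\in(0,1]$.
\item For some $z\in(0,1]$, some data word is not $z$-low and has no $x$-error for any $x\in X_z$.
\end{enumerate}
\end{lemma}

These conditions are recognised by a nondeterministic automaton $\mathcal{A}$ with transitions $(r,a,J,r')$. Such a transition reads $(a,d)$ when $d\in J$, and the guard $J$ is one of
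\[
[0,32],\ [1,32],\ [x,32],\ [0,32x],\ [2x,4x],\ [0,x],\ [8x,32],\ [0,2x].
\]
A word is accepted from $r$ under $x$ if some finite prefix leads from $r$ to the final state $\nm{fin}$, which has no outgoing transitions. For (E1), (E2) and lowness, the automaton guesses the positions involved and enters $\nm{fin}$ without reading $\$$. For (E3), it first guesses the letter and side of position $i$. It then checks the guards along the body, guesses $i$ on the way, and enters $\nm{fin}$ on $\$$ if $i$ has been found. For (E4), it runs a deterministic automaton for the complement of $E$ up to $\$$. Taking a union, we obtain two distinct non-final states $\nm{err}$ and $\nm{low}$, which accept exactly the words with an $x$-error and the $x$-low words respectively. Every transition that reads $\$$ enters $\nm{fin}$.

\subsection{Encoding into pIMCs}

The IMC $\cI$ has five states with distinct labels: the initial state $\nm{root}$, the states $\nm{link}$ and $\nm{cell}$, and two absorbing states $\nm{let}$ and $\nm{dat}$. Its other transitions are
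\begin{align*}
\nm{root}&:\quad[0,\tfrac1{16}]\text{ to }\nm{dat},\quad[0,1]\text{ to }\nm{link};\\
\nm{link}&:\quad[1,1]\text{ to }\nm{cell};\\
\nm{cell}&:\quad[0,\tfrac14]\text{ to }\nm{let},\quad[0,\tfrac14]\text{ to }\nm{dat},\quad[0,1]\text{ to }\nm{link}.
\end{align*}
Divide $[0,\frac14]$ into five closed intervals $I_a$ of equal length, one for each $a\in\Lambda$. A state labelled $\nm{cell}$ in an implementation {\em represents} $(a,d)$ if its probability of moving to the label $\nm{let}$ lies in $I_a$ and its probability of moving to the label $\nm{dat}$ is $d/128$.

The pIMC $\cP_{\mathcal{A}}$ has one parameter $x$. It contains $\nm{link}$, $\nm{cell}$, $\nm{let}$ and $\nm{dat}$, with their transitions from $\cI$. It also has an initial state $\nm{root}'$ labelled as $\nm{root}$, a state labelled as $\nm{link}$ for each non-final state $r$ of $\mathcal{A}$, and a state labelled as $\nm{cell}$ for each transition $e$ of $\mathcal{A}$. Let $K$ be its number of states and let $\varepsilon=1/(8K)$. The new transitions are as follows.
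\begin{itemize}
\item $\nm{root}'$ has $[0,\frac x{16}]$ to $\nm{dat}$, $[0,1-\frac x8]$ to $\nm{link}$, $[0,\frac x{16}]$ to $\nm{low}$, and $[0,1]$ to $\nm{err}$.
\item $r$ has $[0,1-\varepsilon x]$ to $\nm{cell}$, and $[0,1]$ to each transition $e$ that leaves $r$.
\item $e=(r,a,J,r')$ has $I_a$ to $\nm{let}$, $J/128$ to $\nm{dat}$, and $[0,1]$ to $\nm{link}$. If $r'\ne\nm{fin}$, it also has $[\varepsilon x,1]$ to $r'$.
\end{itemize}
All these intervals are nonempty subintervals of $[0,1]$ for every $x\in[0,1]$.

The parameter has two roles. It is the scale at which data are inspected, and it sets the mass $\varepsilon x$ of successors that must continue a run of $\mathcal{A}$. These masses have a small sum over $X_z$, so a single path of a branching implementation can serve for all scales at once. At the root, an implementation that moves to $\nm{dat}$ with probability $z/16$ excludes all $x<z$. The state $\nm{low}$ prevents it from hiding data below this bound.

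\begin{proposition}\label{prop:pcp}
Under the at-every-step semantics, $\cP_{\mathcal{A}}\sqsubseteq\cI$ always holds, and $\cI\sqsubseteq\cP_{\mathcal{A}}$ holds iff the PCP instance has no solution.
\end{proposition}

\begin{theorem}\label{thm:entail}
Under the at-every-step semantics, entailment and equivalence of pIMCs are $\Pi^0_1$-complete, hence undecidable. Hardness holds for the questions $\cI\sqsubseteq\cP$ and $\cI\equiv\cP$, where $\cI$ is the fixed five-state IMC above and $\cP$ has one parameter and affine endpoints. Under the once-and-for-all semantics, entailment and equivalence of pIMCs are in PSPACE.
\end{theorem}

\section{Conclusion and future work}

The two semantics of pIMCs agree on reachability, but their algorithmic behaviour is otherwise very different. Under the once-and-for-all semantics, LTL synthesis has the complexity of LTL model checking for a single Markov chain, and entailment can also be decided in polynomial space. Under the at-every-step semantics, one parameter makes LTL synthesis 2NEXPTIME-complete and entailment undecidable.

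Several questions are not answered here. Theorem~\ref{thm:once} is a complexity bound, and we have not implemented the algorithm. The lower bound of Theorem~\ref{thm:every} relies on extremely small margins around the threshold, so it does not apply to approximate synthesis. Finally, Theorem~\ref{thm:entail} uses many successors with the same label, and it would be useful to know how much of this nondeterminism is compatible with decidability.

\begin{thebibliography}{99}

\bibitem{BPSST26} Bahmani, S., Paul, S., Schewe, S., Soudjani, S., Trivedi, A.: Automata-theoretic verification of interval Markov decision processes. arXiv:2609.21966 (2026)

\bibitem{BK08} Baier, C., Katoen, J.-P.: Principles of Model Checking. MIT Press (2008)

\bibitem{BKKMW23} Baier, C., Kiefer, S., Klein, J., M\"uller, D., Worrell, J.: Markov chains and unambiguous automata. J. Comput. Syst. Sci. 136 (2023)

\bibitem{Bart17} Bart, A., Delahaye, B., Lime, D., Monfroy, \'E., Truchet, C.: Reachability in parametric interval Markov chains using constraints. In: QEST (2017). arXiv:1706.00270

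\bibitem{BPR06} Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)

\bibitem{BLW13} Benedikt, M., Lenhardt, R., Worrell, J.: LTL model checking of interval Markov chains. In: TACAS (2013)

\bibitem{Ber84} Berkowitz, S.J.: On computing the determinant in small parallel time using a small number of processors. Inf. Process. Lett. 18 (1984)

\bibitem{BKMM26} Berthon, R., Katoen, J.-P., Mittelmann, M., Murano, A.: Verification of robust multi-agent systems. arXiv:2602.13405 (2026)

\bibitem{Bor77} Borodin, A.: On relating time and space to size and depth. SIAM J. Comput. 6 (1977)

\bibitem{BCP83} Borodin, A., Cook, S., Pippenger, N.: Parallel computation for well-endowed rings and space-bounded probabilistic machines. Inf. Control 58 (1983)

\bibitem{CJH04} Chatterjee, K., Jurdzi\'nski, M., Henzinger, T.A.: Quantitative stochastic parity games. In: SODA (2004)

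\bibitem{CSH08} Chatterjee, K., Sen, K., Henzinger, T.A.: Model-checking $\omega$-regular properties of interval Markov chains. In: FoSSaCS (2008)

\bibitem{CK24} Chodil, M., Ku\v{c}era, A.: The general and finite satisfiability problems for PCTL are undecidable. arXiv:2404.10648 (2024)

\bibitem{CY95} Courcoubetis, C., Yannakakis, M.: The complexity of probabilistic verification. J. ACM 42 (1995)

\bibitem{CSS03} Couvreur, J.-M., Saheb, N., Sutre, G.: An optimal automata approach to LTL model checking of probabilistic systems. In: LPAR (2003)

\bibitem{DLLPW12} Delahaye, B., Larsen, K.G., Legay, A., Pedersen, M.L., Wasowski, A.: Consistency and refinement for interval Markov chains. J. Log. Algebr. Program. 81 (2012)

\bibitem{DLP16} Delahaye, B., Lime, D., Petrucci, L.: Parameter synthesis for parametric interval Markov chains. In: VMCAI (2016)

\bibitem{GKS10} Grumberg, O., Kupferman, O., Sheinvald, S.: Variable automata over infinite alphabets. In: LATA (2010)

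\bibitem{HY21} Hrube\v{s}, P., Yehudayoff, A.: Shadows of Newton polytopes. In: CCC (2021)

\bibitem{HBK17} Hutschenreiter, L., Baier, C., Klein, J.: Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. In: GandALF (2017)

\bibitem{JL91} Jonsson, B., Larsen, K.G.: Specification and refinement of probabilistic processes. In: LICS (1991)

\bibitem{JKPW21} Junges, S., Katoen, J.-P., P\'erez, G.A., Winkler, T.: The complexity of reachability in parametric Markov decision processes. J. Comput. Syst. Sci. 119 (2021)

\bibitem{KP09} Koiran, P., Perifel, S.: VPSPACE and a transfer theorem over the reals. Comput. Complexity 18 (2009)

\bibitem{KMW19} K\v{r}et\'insk\'y, J., Meggendorfer, T., Weininger, M.: Satisfiability bounds for $\omega$-regular properties in bounded-parameter Markov decision processes. arXiv:2207.13660

\bibitem{Li16} Li, Y., Liu, W., Turrini, A., Hahn, E.M., Zhang, L.: An efficient synthesis algorithm for parametric Markov chains against linear time properties. arXiv:1605.04400 (2016)

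\bibitem{NSV04} Neven, F., Schwentick, T., Vianu, V.: Finite state machines for strings over infinite alphabets. ACM Trans. Comput. Log. 5 (2004)

\bibitem{Pit07} Piterman, N.: From nondeterministic B\"uchi and Streett automata to deterministic parity automata. Log. Methods Comput. Sci. 3 (2007)

\bibitem{Post46} Post, E.L.: A variant of a recursively unsolvable problem. Bull. Amer. Math. Soc. 52 (1946)

\bibitem{Ren92} Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Parts I--III. J. Symb. Comput. 13 (1992)

\bibitem{SVA06} Sen, K., Viswanathan, M., Agha, G.: Model-checking Markov chains in the presence of uncertainties. In: TACAS (2006)

\bibitem{VW94} Vardi, M.Y., Wolper, P.: Reasoning about infinite computations. Inf. Comput. 115 (1994)

\bibitem{Yar17} Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Networks 94 (2017)

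\end{thebibliography}

\appendix

\section{Complements to Section~\ref{sec:once}}

\subsection{Probabilities as Rational Functions}

\begin{proof}[Lemma~\ref{lem:unique}]
The vector $\xi$ satisfies (\ref{eq:step}) by conditioning on the first transition. It satisfies (\ref{eq:norm}) because every path has exactly one type. Let $\pi$ be any real solution, and define $h(s,\tau)=\pi_{s,\tau}/\xi_{s,\tau}$ on $Z$. We show that $h=1$.

Fix a state $s$. Let $s_0s_1\ldots$ be the random path from $s$, and let $\tau_k$ be the type of $s_ks_{k+1}\ldots$ Almost surely, all pairs $(s_k,\tau_k)$ lie in $Z$. Let $\mathcal{F}_k$ be the $\sigma$-algebra generated by $(s_0,\tau_0),\ldots,(s_k,\tau_k)$.

The types $\tau_0,\ldots,\tau_{k-1}$ are determined by $s_0,\ldots,s_k$ and $\tau_k$ through $\nm{back}$. Hence a sequence of pairs compatible with $\nm{back}$ has probability
\[
\theta(s_0,s_1)\cdots\theta(s_{k-1},s_k)\,\xi_{s_k,\tau_k}.
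\]
Given $\mathcal{F}_k$, the next pair is therefore $(s',\tau')$ with probability $\theta(s_k,s')\,\xi_{s',\tau'}/\xi_{s_k,\tau_k}$ if $\nm{back}(s_k,\tau')=\tau_k$, and with probability $0$ otherwise. By (\ref{eq:step}), $H_k=h(s_k,\tau_k)$ is a martingale for $(\mathcal{F}_k)$. It is bounded, so it converges almost surely to some $H$, and $H_k=\Exp[H\mid\mathcal{F}_k]$.

Now condition on the states only. By the tower property and (\ref{eq:norm}),
\[
\Exp[H\mid s_0,\ldots,s_k]=\Exp[H_k\mid s_0,\ldots,s_k]=\sum_{\tau\,:\,(s_k,\tau)\in Z}\xi_{s_k,\tau}\,h(s_k,\tau)=1.
\]
Each $\tau_k$ is a measurable function of the infinite sequence of states, and so is $H$. By L\'evy's upward theorem, the left-hand side converges to $H$ almost surely. Thus $H=1$ and $H_0=\Exp[H\mid\mathcal{F}_0]=1$ almost surely. Every $(s,\tau)\in Z$ is the first pair with positive probability, so $h(s,\tau)=1$.\qed
\end{proof}

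The next lemma is Kronecker substitution. It serves for both upper bounds.

\begin{lemma}\label{lem:det}
Let $K,c\ge2$ and $k\ge1$. Consider a $K\times K$ matrix of integer polynomials of degree at most $2$ in $k$ variables, where the absolute values of the coefficients of each entry sum to at most $c$. Its determinant can be expanded into monomials in time $(K\log c)^{O(k)}$, and also in space $(k+\log K+\log\log c)^{O(1)}$.
\end{lemma}

\begin{proof}
The determinant has degree at most $2K$. Its coefficients have absolute value at most $K!\,c^K<2^{\gamma-1}$, where $\gamma=\lceil K\log_2(Kc)\rceil+2$. For $0\le j<k$, substitute $2^{\gamma(2K+1)^j}$ for variable number $j$. This gives an integer matrix of total length $(K\log c)^{O(k)}$, whose determinant we compute by Fact~\ref{fact:det}. Distinct monomials of degree at most $2K$ become distinct powers $2^{\gamma i}$ with $0\le i<(2K+1)^k$. Add $2^{\gamma-1}2^{\gamma i}$ to the result for each such $i$. Its digits in base $2^\gamma$ are then the required coefficients, each increased by $2^{\gamma-1}$.\qed
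\end{proof}

\begin{proof}[Proposition~\ref{prop:rational}]
Having type $\tau$ is an LTL property of size polynomial in $|\varphi|$. By Fact~\ref{fact:cy} we can therefore list $Z$ in polynomial space, and write (\ref{eq:step}) and (\ref{eq:norm}) as $A(\theta)\pi=b$. The matrix $A$ has $K=|Z|\le|S|\,2^{|\varphi|}$ columns and at most $2K$ rows. Its entries are $0$, $1$, $-\theta(s,s')$ or $1-\theta(s,s)$, and those of $b$ are $0$ or $1$.

For $\theta\in\Theta_G$, Lemma~\ref{lem:unique} shows that $A(\theta)$ has full column rank and that $A(\theta)\xi=b$. Hence $D=\det(A^{\top}A)$ is positive on $\Theta_G$, and $A^{\top}A\,\xi=A^{\top}b$. By Cramer's rule, $\xi_{s,\tau}=D_{s,\tau}/D$, where $D_{s,\tau}$ is the determinant of $A^{\top}A$ with column $(s,\tau)$ replaced by $A^{\top}b$. Let $N_s$ be the sum of the $D_{s,\tau}$ with $\varphi\in\tau$. Lemma~\ref{lem:det}, with $k=|S|^2$ and $c=8K$, computes these determinants in polynomial space.\qed
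\end{proof}

\subsection{Constraint Encoding}

\begin{proof}[Theorem~\ref{thm:once}]
Constraints~(\ref{eq:graph}) and~(\ref{eq:box}) hold for some $G$ iff $\theta$ is the matrix of a once-and-for-all implementation of $v(\cP)$. They can be written with polynomial inequalities. For instance, a lower endpoint $f_1/f_2$ gives $f_2\ne0$ and $0\le f_1f_2\le\theta(s,s')f_2^2$.

Let $\theta\in\Theta_G$. Suppose that $\kappa$ gives the true satisfaction sets of the probabilistic subformulas inside $\psi_i$. Then $N_{i,s}/D_i$ is the true probability of $\psi_i$ from $s$, and $D_i>0$. Constraint~(\ref{eq:mark}) for $i$ therefore says that $\kappa(i)$ is the true satisfaction set of $\Phi_i$. By induction on the nesting depth, (\ref{eq:mark}) holds iff $\kappa$ is the true marking. It follows that $\exists\theta\,\mathbf{C}(v,\theta)$ defines $\Sol^o(\cP,\Phi)$.

A pair $(G,\kappa)$ has polynomial size. By Proposition~\ref{prop:rational}, $\mathbf{C}$ can thus be produced in polynomial space, and its length is at most exponential. It has polynomially many variables. Fact~\ref{fact:renegar} then decides $\exists v\exists\theta\,\mathbf{C}$, and eliminates the quantifier from $\exists\theta\,\mathbf{C}$, in polynomial space.

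An MC with rational probabilities is an IMC with point intervals, so hardness follows from Fact~\ref{fact:cy}.\qed
\end{proof}

\section{Complements to Section~\ref{sec:every}}

\subsection{Reading the Digits of a Parameter}

\begin{proof}[Lemma~\ref{lem:test}]
Let $d=\dist(2^kx,2\Zset)\in[0,1]$. Then $c_k^0=d^2$ and $c_k^1=(1-d)^2$. Moreover $\dist(2^{k+1}x,2\Zset)=2\min(d,1-d)$. Hence
\[
c_{k+1}^0=4\min(c_k^0,c_k^1),\qquad c_{k+1}^1=(1-2d)^2=2(c_k^0+c_k^1)-1.
\]
For $k=0$ we have $d=x$, and the two procedures have values $-x^2$ and $-(1-x)^2$, as required. By induction, $\nm{Test}(k+1,0)$ has value
\[
-\tfrac12\,8^{-k}\min(c_k^0,c_k^1)=-8^{-k-1}c_{k+1}^0,
\]
and $\nm{Test}(k+1,1)$ has value $8^{-k-1}-\frac14\,8^{-k}(c_k^0+c_k^1)=-8^{-k-1}c_{k+1}^1$.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:coin}]
Pad $u$ to doubly exponential length and apply the logarithmic-space Cook--Levin reduction. This gives a 3-CNF formula $F_u$ of doubly exponential size, which is satisfiable iff $u\in L$. Any clause of $F_u$ can be computed from $u$ and its index in exponential space. Let $y_1,\ldots,y_\nu$ be the variables. By repeating clauses, assume that there are exactly $2^m$ of them. We write $(i,b)$ for the literal ``$y_i=b$''. Put $h=m+3$, $\eta=2^{-m-3}$ and
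\[
\mathrm{cost}(x)=2^{-m}\sum_{\text{clauses }C}\ \min_{(i,b)\in C}c_{hi}^b(x).
\]

Suppose that $(b_1,\ldots,b_\nu)$ satisfies $F_u$, and let $x=\sum_ib_i2^{-hi}\in[0,1]$. Then $2^{hi}x$ is the sum of an even integer, of $b_i$, and of a remainder in $[0,2^{1-h}]$. Hence $c_{hi}^{b_i}(x)\le2^{-2m-4}$ for every $i$. Each clause contains some literal $(i,b_i)$, so $\mathrm{cost}(x)<\eta$.

Suppose that $F_u$ is unsatisfiable, and let $x\in[0,1]$. The distances from $2^{hi}x$ to the even and to the odd integers sum to $1$. We can thus choose $b_i$ with $c_{hi}^{1-b_i}(x)\ge1/4$. This assignment falsifies some clause, all of whose literals have the form $(i,1-b_i)$. Hence $\mathrm{cost}(x)\ge2^{-m-2}>\eta$.

The machine works as follows. With probability $1/2$ it pays $8^{-h\nu}\eta$. Otherwise it draws a clause with $m$ fair coins and lets the player select a literal $(i,b)$ of that clause. It then runs $\nm{Test}(hi,b)$ with probability $8^{-h(\nu-i)}$, and pays $0$ otherwise. By Lemma~\ref{lem:test},
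\[
\val_x(u)=\tfrac12\,8^{-h\nu}\big(\eta-\mathrm{cost}(x)\big),
\]
which has the required signs. Every play halts. Besides the space used to compute a clause, the machine stores a clause index and a bounded number of counters up to $3h\nu+m+3$. It therefore runs in exponential space.\qed
\end{proof}

\subsection{LTL Encoding of Coin Machines}

\begin{proof}[Proposition~\ref{prop:simulation}]
We first check the size of $\nm{wf}$. The following conditions only relate letters at distance $O(n(|u|+1))$:
\begin{itemize}
\item the shape of blocks and the increment of consecutive addresses;
\item a blank block with address $0$ at the start and after each letter $\nm{mv}_b$;
\item a kind or $\nm{stop}$ exactly after the address $2^n-1$, whose cell is blank, and a letter $\nm{mv}_b$ after each kind;
\item the cells of $C_0$ that hold the input and the initial control state.
\end{itemize}
Each has a formula of polynomial size. The remaining conditions concern the letters up to the next kind or $\nm{stop}$: a control state occurs, no second one follows it, it matches that kind or $\nm{stop}$, and the rest of $C_0$ is blank. Each is expressed with until operators. We finally add $\Diamond\nm{stop}$. Thus $\varphi_u$ is computable in polynomial time.

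Consider a transcript followed by the challenge $a$. The formula $\nm{hit}$ holds exactly at the first letter of block $a$ of each configuration. If $a\ge2^n-2$, the premise of $\nm{step}$ is always false, because one of the letters it inspects is a kind or $\nm{stop}$. If $a\le2^n-3$, then $\nm{step}$ says that, for every $j<J$, cell $a+1$ of $C_{j+1}$ is $f_{b_j}$ applied to cells $a,a+1,a+2$ of $C_j$. The two end cells are blank both in the transcript and in the true computation. By induction on $j$, the transcript is faithful iff $\nm{step}$ holds for every challenge.

The number of challenges that falsify $\nm{step}\wedge(\nm{zero}\to\nm{acc})$ is therefore $0$ for a faithful accepting transcript, exactly $1$ for a faithful rejecting one, and at least $1$ for any other transcript.

Let $\cM\models^ax(\cU)$. The labels of $\cU$ are distinct, so every reachable state of $\cM$ satisfies the state of $\cU$ with the same label. After any finite path ending in $\nm{fair}$ (resp.\ $\nm{biased}$), the next letter is thus $\nm{mv}_1$ with probability $1/2$ (resp.\ $x$). After any finite path ending in $\nm{stop}$, the following letters are independent and uniform. The second disjunct of $\varphi_u$ then has probability $2^{-n-2}$. Given the path up to $\nm{stop}$, the probability of $\varphi_u$ is consequently
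\begin{itemize}
\item $\frac12+2^{-n-2}$ if the path spells a faithful accepting transcript;
\item $\frac12(1-2^{-n})+2^{-n-2}=\frac12-2^{-n-2}$ if it spells a faithful rejecting one;
\item at most $\frac12-2^{-n-2}$ otherwise.
\end{itemize}
Paths that never reach $\nm{stop}$ violate $\varphi_u$. If $q$ is the probability of producing a faithful accepting transcript, we obtain
\begin{equation}\label{eq:value}
\Proba^{\cM}(\varphi_u)\le\tfrac12+2^{-n-2}(2q-1),
\end{equation}
with equality when $\cM$ produces a faithful transcript almost surely.

The game tree of the machine on $u$ is finite by K\H{o}nig's lemma. Let $q^*(C)$ be the maximal acceptance probability from configuration $C$. Consider a finite path of $\cM$ that spells a faithful transcript up to the end of a configuration $C$. We claim that it extends to a faithful accepting transcript with probability at most $q^*(C)$. This is clear if $C$ is halting. Otherwise the path must continue with the kind of $C$, a letter $\nm{mv}_b$, and the successor $C^b$ of $C$. By induction on the height of $C$, the probability is at most an average of $q^*(C^0)$ and $q^*(C^1)$, whose weights are those of the machine when the kind is $\nm{fair}$ or $\nm{biased}$. This proves the claim, and so $2q-1\le\val_x(u)$.

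Conversely, fix an optimal pure strategy of the player. Take as states the nonempty prefixes of the faithful transcripts that follow it, each labelled by its last letter, together with $\nm{rnd}_0$ and $\nm{rnd}_1$. Use the prescribed probabilities after $\nm{fair}$, $\nm{biased}$, $\nm{stop}$ and $\nm{rnd}_b$, and probability $1$ elsewhere. This finite MC satisfies $x(\cU)$, gives equality in (\ref{eq:value}), and has $2q-1=\val_x(u)$.\qed
\end{proof}

\subsection{Complexity and Solution Sets}

\begin{proof}[Theorem~\ref{thm:every}]
{\em Hardness.} Apply Proposition~\ref{prop:coin} to a fixed 2NEXPTIME-complete language $L$. This fixes the machine and the pIMC $\cU$. By Proposition~\ref{prop:simulation}, if $u\in L$ then some implementation has $\Proba(\varphi_u)>1/2$. If $u\notin L$ then all implementations have $\Proba(\varphi_u)<1/2$. This covers the operators $>$ and $\ge$, and $\neg\varphi_u$ covers the other two.

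{\em Membership.} By negating $\varphi$ and replacing $\lambda$ with $1-\lambda$ if necessary, assume that ${\sim}\in\{\ge,>\}$. Build a deterministic parity automaton for $\varphi$, with state set $Q$. We first put implementations in a normal form.

Fix $v$. Let $S_v$ be the largest set of states in which every $s$ has a distribution in $\Delta_v(s)$ supported in that set. For $s\in S_v$, the distributions of $\Delta_v(s)$ supported in $S_v$ form a nonempty face of $\Delta_v(s)$. Let $\mathcal{D}_v$ be the finite MDP on $S_v$ whose actions at $s$ are the vertices of this face.

Suppose that $\cM\models^av(\cP)$ through a relation $\mathcal{R}$. The distributions $w_{t,s}$ define an MC on $\mathcal{R}$, started in $(t_0,s_0)$. Its first component evolves as $\cM$, so it satisfies $\varphi$ with the same probability. Its second component stays in $S_v$, because the projection of $\mathcal{R}$ on $S$ has the property that defines $S_v$. Given a history $s_0\ldots s_k$ of the second component, the law of the next state is an average of points of the face at $s_k$, hence a convex combination of its vertices. The second component is thus generated by a history-dependent randomised strategy of $\mathcal{D}_v$.

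By Fact~\ref{fact:parity}, some pure memoryless strategy on the product of $\mathcal{D}_v$ with the automaton does at least as well. It defines an MC on a subset of $S\times Q$, which satisfies $v(\cP)$ through the relation $\{((s,q),s)\}$. At $(s,q)$ this MC uses a vertex of $\Delta_v(s)$. Since $\Delta_v(s)$ is the intersection of a box with a hyperplane, at most one coordinate of a vertex is not an endpoint of its interval.

A {\em template} consists of a set $U\subseteq S\times Q$ containing the initial pair and, for each $(s,q)\in U$, the following data: a pivot state, a choice of the lower or upper endpoint of $P(s,s')$ for every other state $s'$, and a nonempty support whose successor pairs lie in $U$. Introduce a vector $e$ of $2|S|^2$ variables for the endpoints, and give each pivot the remaining mass. All transition probabilities of the template are then affine in $e$.

The supports determine the accepting bottom strongly connected components, and the states that can reach them. Whenever $e$ gives distributions with these supports, the probability of $\varphi$ is obtained from the usual nonsingular linear system for reachability~\cite[Theorem~10.19]{BK08}. It is thus a quotient $N(e)/D(e)$ of determinants with $D(e)\ne0$. By Lemma~\ref{lem:det}, $N$ and $D$ can be expanded in doubly exponential time. Let $\Psi(v,e)$ state that:
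\begin{itemize}
\item $v\in[0,1]^Y$ and, for each $s$ occurring in $U$, all intervals $v(P(s,s'))$ are nonempty and have the endpoints given by $e$;
\item each pivot probability lies in its interval;
\item the probabilities are positive on the chosen supports and zero elsewhere;
\item $N(e)D(e)\sim\lambda D(e)^2$.
\end{itemize}
A solution of $\Psi$ describes an implementation that meets the bound. By the normal form, the solution set is therefore the union over all templates of the sets defined by $\exists e\,\Psi$.

A template has doubly exponential size, and $\Psi$ has doubly exponential length and polynomially many variables. We guess a template and decide $\exists v\exists e\,\Psi$ in doubly exponential time by Fact~\ref{fact:renegar}.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:components}]
There are triply exponentially many templates, and each set defined by $\exists e\,\Psi$ has at most doubly exponentially many components. This gives the upper bound.

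For the lower bound, consider the coin machine that, on inputs of length $\ell$, computes $k=2^{2^\ell}$ and tosses a fair coin. On one outcome it pays $8^{-k}/4$, and on the other it runs $\nm{Test}(k,0)$. It uses exponential space, and its value is $\frac12\,8^{-k}(\frac14-c_k^0(x))$. By Proposition~\ref{prop:simulation}, the solution set for the bound $\ge1/2$ is $\{x\in[0,1]\mid\dist(2^kx,2\Zset)\le\frac12\}$. It has one component for each even integer in $[0,2^k]$.\qed
\end{proof}

\section{Complements to Section~\ref{sec:entail}}

\subsection{Data Words}

\begin{proof}[Lemma~\ref{lem:words}]
[(i)$\Rightarrow$(ii)] Take as body a word of $E$ that spells the same word, of length $\ell$, on both sides. Give the $k$-th position of each side the datum $64^{k-\ell-1}$, and continue with $(\$,0)$ forever. This word is not $z$-low for $z=64^{-\ell-1}$. Let $x>0$. Conditions (E1) and (E4) are false. If $d_i\ge x$, then all later data on the same side are at least $64x>32x$, so (E2) is false. If $2x\le d_i\le4x$, then the corresponding position on the other side has the same letter of $\Sigma$ and a datum strictly between $x$ and $8x$, so (E3) is false.

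[(ii)$\Rightarrow$(iii)] This is immediate.

[(iii)$\Rightarrow$(i)] The word is not $z$-low and (E1) is false, so all data of the body lie in $(2z,1)$. Let $d$ be one of them.

There is $x\in X_z$ with $x\le d<2x$. Since (E2) is false, every later datum on the same side exceeds $32x>16d$. The data are positive and bounded, so the body is finite. Since (E4) is false, its letters form a word of $E$.

There is also $x\in X_z$ with $2x\le d<4x$. Since (E3) is false, some position on the other side has the same letter of $\Sigma$ and a datum in $(x,8x)\subseteq(d/4,4d)$.

Call two positions on opposite sides {\em partners} if the ratio of their data lies in $(1/4,4)$. This relation is symmetric, and we have shown that each position has a partner with the same letter. A position cannot have two partners, since their data would differ by a factor less than $16$. The relation is thus a letter-preserving bijection between the two sides. It also preserves order: if $d_2>16d_1$, then the data of the partners satisfy $d_2'>d_2/4>4d_1>d_1'$, and data increase along each side. The two sides therefore spell the same word.\qed
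\end{proof}

\subsection{Encoding into pIMCs}

We first note that bisimilarity can be dropped from the definition of entailment in the at-every-step semantics.

\begin{lemma}\label{lem:bisim}
If $\cM$ is bisimilar to $\cM'$ and $\cM'\models^av(\cP)$, then $\cM\models^av(\cP)$.
\end{lemma}

\begin{proof}
Relate a state $t$ of $\cM$ to $s$ if $t$ is bisimilar to a state $t'$ of $\cM'$ with $t'\models_vs$. For a successor $u$ of $t$, with bisimilarity class $[u]$, put
\[
w_{t,s}(u,s')=\frac{p(t)(u)}{p(t)([u])}\sum_{u'\in[u]}w_{t',s}(u',s'),
\]
where $u'$ ranges over states of $\cM'$. Since $t$ and $t'$ give the same mass to each class, the first marginal of $w_{t,s}$ is $p(t)$ and its second marginal is that of $w_{t',s}$. It is supported on related pairs.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:pcp}]
Map each state of $\cP_{\mathcal{A}}$ to the state of $\cI$ with the same label. For every $x$, this map takes the distributions allowed at a state to distributions allowed at its image. It therefore takes satisfaction relations to satisfaction relations, and $\cP_{\mathcal{A}}\sqsubseteq\cI$. By Lemma~\ref{lem:bisim}, it remains to show that the PCP instance has a solution iff some MC implements $\cI$ but not $\cP_{\mathcal{A}}$.

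\smallskip
$[\Rightarrow]$ Take $z$ and a data word as in Lemma~\ref{lem:words}(ii), with its first $\$$ at position $m$. We build an MC with an initial state $t_0$ labelled $\nm{root}$, states $t_1,\ldots,t_m$ labelled $\nm{link}$, states $u_1,\ldots,u_m$ labelled $\nm{cell}$, and absorbing states $\nm{let}$ and $\nm{dat}$.
\begin{itemize}
\item $t_0$ moves to $\nm{dat}$ with probability $z/16$, and to $t_1$ otherwise.
\item $t_i$ moves to $u_i$ with probability $1$, for $i\ge1$.
\item $u_i$ moves to $\nm{let}$ with probability equal to the midpoint of $I_{a_i}$, to $\nm{dat}$ with probability $d_i/128$, and to $t_{i+1}$ otherwise. Here $t_{m+1}$ stands for $t_m$.
\end{itemize}
This MC implements $\cI$.

Let $x>0$, and suppose that $t_i\models_xr$ for a non-final state $r$ of $\mathcal{A}$. At most $1-\varepsilon x<1$ can be sent to $\nm{cell}$, so $u_i\models_xe$ for some transition $e=(r,a,J,r')$. The midpoint of $I_{a_i}$ lies in no other interval $I_a$, so $a=a_i$. Also $d_i\in J$. If $r'\ne\nm{fin}$, then $r'$ receives at least $\varepsilon x>0$, so $t_{i+1}\models_xr'$. Repeating this argument, we reach $\nm{fin}$ at the latest when $\$$ is read. Hence $t_1\models_xr$ implies that the data word is accepted from $r$ under $x$.

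Now suppose that $t_0\models_x\nm{root}'$ for some $x$. The interval to $\nm{dat}$ gives $x\ge z>0$. The word has no $x$-error, so nothing is sent to $\nm{err}$. If $\mu$ is the mass sent to $\nm{low}$, then
\[
1-\tfrac z{16}\;\le\;1-\tfrac x8+\mu\;\le\;1-\tfrac x{16}.
\]
This forces $x=z$ and $\mu=z/16>0$. Thus $t_1\models_z\nm{low}$ and the word is $z$-low, a contradiction. The MC therefore does not implement $\cP_{\mathcal{A}}$.

\smallskip
$[\Leftarrow]$ Let $\cM$ implement $\cI$ but not $\cP_{\mathcal{A}}$. The labels of $\cI$ are distinct, so every reachable state of $\cM$ satisfies the state of $\cI$ with the same label. Every reachable state other than $t_0$ therefore satisfies, for all $x$, the corresponding state $\nm{link}$, $\nm{cell}$, $\nm{let}$ or $\nm{dat}$ of $\cP_{\mathcal{A}}$. We extract a data word from $\cM$ in three steps.

\smallskip
{\em 1. The root.} Let $z/16$ be the probability that $t_0$ moves to the label $\nm{dat}$, so that $z\in[0,1]$. If $z=0$, then $t_0\models_0\nm{root}'$ by sending everything to $\nm{link}$. Hence $z>0$.

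Let $x\in X_z$. Suppose that the successors $t$ of $t_0$ with $t\models_x\nm{err}$ have mass at least $(2x-z)/16$. We could then send exactly this amount to $\nm{err}$, the mass $z/16$ to $\nm{dat}$, and the remaining $1-x/8$ to $\nm{link}$. This would give $t_0\models_x\nm{root}'$. So these successors have mass less than $x/8$.

Likewise, the successors $t$ with $t\models_z\nm{low}$ have mass less than $z/16$. Otherwise, under $x=z$, we could send $z/16$ to $\nm{low}$, $z/16$ to $\nm{dat}$, and $1-z/8$ to $\nm{link}$.

All these masses sum to less than $\frac28+\frac1{16}$, whereas the successors labelled $\nm{link}$ have mass at least $\frac{15}{16}$. Hence some successor $t_1$ labelled $\nm{link}$ satisfies
\begin{equation}\label{eq:root}
t_1\not\models_z\nm{low}\qquad\text{and}\qquad t_1\not\models_x\nm{err}\quad\text{for all }x\in X_z.
\end{equation}

{\em 2. A path.} Let $t$ be a reachable state labelled $\nm{link}$ or $\nm{cell}$. For $x\in X_z$ and a state $s$ of $\cP_{\mathcal{A}}$, let $B_{x,s}$ be the set of successors $u$ of $t$ with $u\models_xs$. Call a successor {\em typical} if every set $B_{x,s}$ that contains it has mass at least $\varepsilon x$. The successors that are not typical have total mass at most
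\[
\sum_{x\in X_z}K\varepsilon x<\tfrac14.
\]
A state labelled $\nm{link}$ moves to the label $\nm{cell}$ with probability $1$. A state labelled $\nm{cell}$ moves to the label $\nm{link}$ with probability at least $1/2$. There is thus an infinite path $t_1u_1t_2u_2\ldots$, alternating between these two labels, in which each state is a typical successor of the previous one. Choose for each $i$ a pair $(a_i,d_i)$ represented by $u_i$. This defines a data word.

\smallskip
{\em 3. Runs give satisfaction.} Let $x\in X_z$, and consider an accepting run on this word under $x$. Write its transitions as $e_i=(r_i,a_i,J_i,r_{i+1})$ for $1\le i\le m$, with $r_{m+1}=\nm{fin}$. We show by downward induction on $i$ that $u_i\models_xe_i$ and $t_i\models_xr_i$.

The masses from $u_i$ to the labels $\nm{let}$ and $\nm{dat}$ lie in $I_{a_i}$ and $J_i/128$. If $i=m$, we send all other successors to $\nm{link}$. If $i<m$, then $t_{i+1}\models_xr_{i+1}$ by induction. Since $t_{i+1}$ is typical, the successors of $u_i$ that satisfy $r_{i+1}$ have mass at least $\varepsilon x$. We send them to $r_{i+1}$, and the other successors labelled $\nm{link}$ to $\nm{link}$. In both cases $u_i\models_xe_i$.

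Since $u_i$ is typical, the successors of $t_i$ that satisfy $e_i$ have mass at least $\varepsilon x$. We send them to $e_i$, and the remaining mass, which is at most $1-\varepsilon x$, to $\nm{cell}$. Hence $t_i\models_xr_i$, which completes the induction.

By (\ref{eq:root}), the data word is therefore not $z$-low and has no $x$-error for any $x\in X_z$. By Lemma~\ref{lem:words}, the PCP instance has a solution.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:entail}]
PCP with nonempty words over two letters is $\Sigma^0_1$-complete, so Proposition~\ref{prop:pcp} gives $\Pi^0_1$-hardness in the stated form.

For membership, Lemma~\ref{lem:bisim} shows that $\cP_1\not\sqsubseteq\cP_2$ iff some finite MC implements $\cP_1$ and not $\cP_2$. For a fixed labelled state set, the existence of such an MC is a first-order sentence over the reals: there are finitely many candidate satisfaction relations, and the probabilities, parameters and distributions $w_{t,s}$ are real variables. This theory is decidable, so non-entailment is recursively enumerable. So is non-equivalence.

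For the once-and-for-all semantics, let $\nm{Impl}_j(v_j,\theta_j)$ be the disjunction over all graphs of Constraints~(\ref{eq:graph}) and~(\ref{eq:box}) for $\cP_j$. Consider the equivalence relations on the disjoint union of the two state sets that respect labels and relate the initial states. Let $\nm{Bis}(\theta_1,\theta_2)$ state that, for one of these relations, related states give equal mass to each class. Then $\cP_1\sqsubseteq\cP_2$ iff
\[
\forall v_1,\theta_1\ \exists v_2,\theta_2\ \Big(\nm{Impl}_1(v_1,\theta_1)\to\big(\nm{Impl}_2(v_2,\theta_2)\wedge\nm{Bis}(\theta_1,\theta_2)\big)\Big).
\]
This sentence can be produced in polynomial space. It has two quantifier blocks and polynomially many variables, so Fact~\ref{fact:renegar} decides it in polynomial space.\qed
\end{proof}

\end{document}
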